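# A constant integrality gap for transportation problems with economies of scale and distance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-sink buy-at-bulk problem, sending $x$ units over a link of length $\ell$ costs $\ell\cdot f(x)$. The known constant-factor algorithms rely on this product form, which excludes terminal charges and volume-dependent long-haul discounts. We show that the product form is unnecessary. In a metric space, let the cost of a link be any positive function $C(\ell,x)$ that is nondecreasing and subadditive in each variable separately. Let each vertex also have its own nondecreasing subadditive costs for forwarding flow and for delivering it to the sink. We prove that the natural flow formulation has constant integrality gap, and we give a deterministic polynomial-time constant-factor approximation. The constant is large but absolute. To our knowledge, the best previous ratio for this problem was logarithmic, even for $C(\ell,x)=\ell+x$. Our rounding preserves the building cost, and the routing cost of every individual source, up to constant factors.

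## 1 Introduction

### 1.1 Motivation

A freight bill usually has four parts: a charge per shipment, a charge per mile, a handling charge per ton, and a charge per ton-mile [5]. The coefficients differ between trucks, trains and ships. Transferring goods also costs more at some sites than at others.

Garg, Khandekar, Konjevod, Ravi, Salman and Sinha [7] modelled the choice among $k$ such modes by the *deep-discount* problem. Their model keeps the two charges that are proportional to distance. They gave a natural integer program, proved that its integrality gap is $O(k)$, and asked whether the gap is constant. Talwar [24] showed that it is.

The other two charges change the problem. Take the tariff $\ell+x$, which asks for a short tree in which goods are handled few times. It resembles a bounded-depth tree problem, and the layering arguments for deep-discount do not apply to it. The available method is to treat each link as having an unrelated cost function, and this loses a logarithmic factor.

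We therefore ask what makes single-sink transportation easy. Is it the product form of the cost? Or is it only that the cost of a link is determined by its length and its load?

### 1.2 Our results

We show that the second property suffices, provided that there are economies in both variables. Our instances have a metric, a tariff $C(\ell,x)$ common to all links, and site-dependent costs for forwarding and delivering flow. All these functions are nondecreasing and subadditive in each argument.

For this problem the path-monotone formulation of [7], written with doubling cable capacities, has constant integrality gap. It yields a deterministic constant-factor approximation (Corollary 4.4). Both facts follow from a rounding theorem that ignores the demands and bounds the routing cost of each source separately (Theorem 4.3).

The model contains single-sink buy-at-bulk, metric facility location, buy-at-bulk facility location, and the four-part tariffs above with any number of modes. We do not improve the known constants for the classical cases.

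Subadditivity in the length marks a boundary. The tariff $\ell^2+\ell x$ already encodes the general cost-distance problem with polynomially bounded edge data (Proposition 2.2).

We also apply the rounding to trees with deadlines. Suppose that the cost and the delay of a link are two nondecreasing subadditive functions of its length. We find a tree of constant times the optimal cost that meets every terminal's deadline within a constant factor (Theorem A.1).

### 1.3 Previous work

Salman et al. [22] introduced buy-at-bulk network design. For a single sink and product costs, Guha, Meyerson and Munagala [11] gave the first constant ratio, and Talwar [24] proved a constant integrality gap. Better constants appear in [12, 10].

Ravi and Sinha [21] added facility costs and obtained an $O(k)$ ratio, and Friggstad et al. [6] proved an $O(k)$ integrality gap for that version. Zhao and Xiao [25] recently gave a constant-factor approximation for it. All these results assume product costs. Byrka and Lewandowski [2] allow concave functions of distance in facility location, where clients do not share links.

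With unrelated cost functions on the links, the single-sink problem is the *cost-distance* problem, which has logarithmic approximations [20, 3]. Gholami and Hajiaghayi [9] obtain a logarithmic ratio with general edge and vertex costs. They also show that the natural cost-distance relaxation has a logarithmic gap. A constant ratio for cost-distance is impossible unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$ [4]. We know of no sublogarithmic bound for our problem.

For metric trees of bounded depth, Althaus et al. [1] give an $O(\log n)$ ratio, and Kantor and Peleg [15] give a ratio depending on the depth. Both respect the depth bound exactly, which Theorem A.1 does not. For unrelated costs and delays, logarithmic bicriteria bounds are known [19]. When delay equals cost and deadlines are the distances to the root, constant bounds come from light approximate shortest-path trees [17].

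We use several established ideas:

- filtering and clustering of balls [18, 23, 7];
- dual ascent followed by pruning [14];
- multiplicative updates of link weights [8];
- cutting a tour into pieces [13].

The main new steps are the median recursion of Section 5.2 and the discounting scheme of Section 5.4.

### 1.4 Outline of the paper

Section 2 defines the problem, and Section 3 shows that trees are nearly optimal. Section 4 presents the formulation and the main theorem. Sections 5 and 6 describe and analyze the rounding. Section 7 lists open questions, and the Appendix treats deadlines.

## 2 Problem definition and inter-reductions

### 2.1 The transportation problem

Call $f:[0,\infty)\to[0,\infty)$ *regular* if it is nondecreasing and subadditive and $f(0)=0$. A jump at zero is allowed. A regular function satisfies

$$f(\mu y)\le\lceil \mu\rceil f(y),\qquad\text{and hence}\qquad f(\ell)\ge \min\Big\{1,\frac{\ell}{2\rho}\Big\}f(\rho)\quad(\rho>0). \tag{1}$$

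An instance consists of the following data.

- A finite metric space $(V,d)$ with at least two points, and sources $S\subseteq V$ with demands $\mathrm{dem}_j>0$.
- A *tariff* $C(\ell,x)$, positive for $\ell,x>0$, and regular in each variable when the other is fixed.
- A regular *hub cost* $b_u$ for each $u\in V$.
- A nonempty set $F\subseteq V$, with a regular *delivery cost* $\varphi_u$ for each $u\in F$.

Numerical data are rational, and the functions can be evaluated in polynomial time.

Add a sink $t\notin V$. Flow may use the *links* $(u,v)$, for distinct $u,v\in V$, and the *outlets* $(u,t)$, for $u\in F$. We must send all demands to $t$ so as to minimize

$$\sum_{u\ne v}C\big(d(u,v),x_{uv}\big)+\sum_{u\in V} b_u\Big(\sum_{v\in V}x_{uv}\Big)+\sum_{u\in F}\varphi_u(x_{ut}).$$

Let $OPT$ be the optimal value. Demands may be split, although our solutions will be trees.

Single-sink buy-at-bulk is the case $C=\ell f(x)$ and $b=0$, with one free outlet. Fixed delivery costs give buy-at-bulk facility location. A choice among modes gives

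$$C(\ell,x)=\min_i\,(p_i+p_i'\ell+q_ix+q_i'\ell x)\qquad(\ell,x>0),$$

which is concave in each variable.

### 2.2 Reduction to cable types

Fix capacities $U_i=2^iU_0$ for $0\le i<k$, and put

$$g_i(\ell)=C(\ell,U_i),\qquad h_i(\ell)=g_i(\ell)/U_i,\qquad b_i(u)=b_u(U_i).$$

The functions $g_i$ and $h_i$ are regular, and

$$g_i\le g_{i+1}\le 2g_i,\qquad h_{i+1}\le h_i,\qquad b_i\le b_{i+1}. \tag{2}$$

From now on every link and outlet comes in $k$ *types*, and an *arc* is a link or outlet together with a type. The *price* of the link $a=(u,v,i)$ is $c(a)=g_i(d(u,v))+b_i(u)$. The price of the outlet $a=(u,t,i)$ is $c(a)=\varphi_u(U_i)$. In both cases the *rate* is $r(a)=c(a)/U_i$. Prices and rates of paths and sets are obtained by summing.

**Lemma 2.1** *Let $H$ be a set of arcs containing a path $P_j$ from each source $j$ to $t$. Routing along these paths costs at most $c(H)+\sum_j\mathrm{dem}_j\,r(P_j)$.*

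**Proof.** By subadditivity we may pay for each arc separately, including its hub cost. By (1), an arc of type $i$ with flow $x$ costs at most $\lceil x/U_i\rceil c(a)\le c(a)+x\,r(a)$. ■

### 2.3 Tariffs without economies of distance

In the cost-distance problem, each edge of an undirected graph has a cost $c_e$ and a length $l_e$. We seek a subgraph minimizing its cost plus the demand-weighted distances to a root within it.

**Proposition 2.2** *Cost-distance with integer costs and lengths in $[1,W]$ reduces to the transportation problem with the tariff $\ell^2+\ell x$ (for $x>0$), no hub costs and one free outlet. The reduction loses a factor 2 and takes time polynomial in $W$ and the input size.*

**Proof.** Divide the demands by $W$. Cut each edge $e$ into $\lceil Wl_e^2/c_e\rceil$ equal pieces, and use the shortest-path metric of the resulting graph. The squared lengths of the pieces of $e$ sum to a number in $[c_e/2W,\,c_e/W]$.

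Replacing a link by a shortest path of pieces does not increase the cost, since $\ell^2$ is superadditive. After rerouting along shortest paths in the support, only whole edges are used. Thus solutions convert in both directions, and their costs agree, after scaling by $W$, within a factor 2. ■

## 3 Structure of a near-optimal solution

A *tree flow* is an acyclic feasible flow that uses at most one link or outlet out of each vertex. In a tree flow, the load never decreases along a route.

**Theorem 3.1** *Some tree flow costs at most $2\,OPT$.*

**Proof.** Replace each regular function $f$ of the flow by $\hat f$, where $\hat f(0)=0$ and

$$\hat f(x)=\inf_{y>0}f(y)(1+x/y)\qquad(x>0).$$

This is the passage from buy-at-bulk to deep-discount in [7]. The function $\hat f$ is concave and nondecreasing, and $f\le\hat f\le2f$ by (1). So the new objective is concave and nondecreasing in the flow vector.

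The vertices of the flow polyhedron are tree flows, and every feasible flow dominates a convex combination of them. Hence a tree flow minimizes the new objective. ■

## 4 Linear program formulation and rounding

### 4.1 Overview of the algorithm

For product costs one can prune the cable types so that their prices grow geometrically [11, 7, 24]. Charges made to one fractional link by many layers then form a geometric series. This is impossible here. Under the tariff $\ell+x$, for example, a long link has almost the same price in many types.

We organize the solution by distance instead. We follow the fractional paths of a source through a sequence of growing balls. In each ball, a path either uses an arc that can cheaply be extended well beyond its current scale, or it crosses the ball on short links. Taking medians assigns a routing allowance to each source and scale. We then select a laminar family of neighborhoods, called cells, whose allowances decrease outwards.

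Each cell proposes a piece of network, which is paid for by the budgets of the cells it visits. The difficulty is to keep the total budget within a constant factor of the fractional building cost. For this, a cell with a budget discounts the links inside it. If a later cell is still expensive to cross, it receives a budget of its own. If it has become cheap to cross, a discounted shortest path visits enough budgets to pay for itself.

Finally, we open cells from the largest down, so that every budget is spent at most once.

### 4.2 Integer program formulation

The variable $z_a$ indicates that arc $a$ is installed, and $f^j_a$ indicates that source $j$ uses it. Let $\delta_q^+(v)$ and $\delta_q^-(v)$ be the sets of arcs of type at least $q$ leaving and entering $v$. The program is

$$\begin{array}{lll}
\min & \displaystyle\sum_a c(a)z_a+\sum_{j\in S}\mathrm{dem}_j\sum_a r(a)f^j_a\\[2mm]
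(i)& f^j(\delta_0^+(v))-f^j(\delta_0^-(v))=[v=j] & j\in S,\ v\in V\\
(ii)& f^j(\delta_q^-(v))\le f^j(\delta_q^+(v)) & j\in S,\ v\in V,\ 1\le q<k\\
(iii)& f^j_a\le z_a & j\in S,\ \text{all arcs } a\\
(iv)& z,f\ \text{non-negative integers.}
\end{array}$$

Constraints (ii) are the path monotonicity constraints of [7]. The linear relaxation drops integrality. For a feasible solution of the relaxation, write

$$Z=\sum_a c(a)z_a,\qquad R_j=\sum_a r(a)f_a^j .$$

Call a path *monotone* if its types never decrease.

**Lemma 4.1** *For each source $j$ we can compute a distribution, of polynomial support, on monotone paths $P$ from $j$ to $t$. No path repeats an arc, $\Pr[a\in P]\le z_a$ for every arc $a$, and $\mathbf E\,r(P)\le R_j$.*

**Proof.** Make one copy $(v,i)$ of each vertex for each type, and place the arcs of type $i$ in layer $i$. Send the slack of constraint (ii) from $(v,q-1)$ to $(v,q)$. The result is a unit flow from $(j,0)$ to $t$. Decompose it into simple paths and discard the cycles. ■

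**Lemma 4.2** *Let $U_0$ be the least demand, and let $k$ be minimal with $U_{k-1}\ge\sum_j\mathrm{dem}_j$. Then the integer optimum lies between $OPT$ and $8\,OPT$.*

**Proof.** An integer solution contains a path for every source, so Lemma 2.1 gives the lower bound.

For the upper bound, take the tree flow of Theorem 3.1. Give an arc with load $x$ the type satisfying $x\le U_i<2x$. All routes are then monotone. The price of each arc is at most twice its cost in the tree flow, and its routing term $x\,r(a)$ is at most its price. ■

Our main theorem holds for any choice of $U_0$ and $k$.

**Theorem 4.3** *Given a feasible solution of the linear relaxation, we can find in deterministic polynomial time a tree $H$ of arcs, directed towards $t$ and containing all sources, such that*

- *$c(H)\le 3\cdot10^6\,Z$, and*
- *the path in $H$ from each source $j$ to $t$ has rate at most $824\,R_j$.*

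**Corollary 4.4** *The transportation problem of Section 2.1 has a deterministic polynomial-time $O(1)$-approximation. With the capacities of Lemma 4.2, the integer program has integrality gap $O(1)$. Both constants are absolute.*

**Proof.** The relaxation has polynomial size. Let $LP$ be its optimal value. By Theorem 4.3 and Lemma 2.1, we obtain a flow of cost at most $3\cdot10^6LP$. By Lemma 4.2, we have $LP\le8\,OPT$, and the integer optimum is at most $8\,OPT\le 24\cdot10^6LP$. ■

## 5 The rounding algorithm

### 5.1 Examining a path at each scale

Let $d_{\min}$ be the least positive distance. Put $\rho_s=8^sd_{\min}/10$ for $0\le s\le L$, where $L$ is the first index with $\rho_L$ at least the diameter of $V$. Let $B(j,\rho)=\{v\in V:d(j,v)\le\rho\}$. The sink belongs to no ball.

A link $(u,v,i)$ is *short at scale* $s<L$ if

$$d(u,v)\le\rho_s\qquad\text{and}\qquad b_i(u)\le g_i(\rho_s).$$

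By convention all links are short at scale $L$. The *reach* $\sigma(a)$ of a link is the first scale at which it is short. Outlets have reach $L+1$. A link $a$ of type $i$ has $\sigma(a)\ge1$ and is not short at scale $\sigma(a)-1$. Therefore

$$g_i(\rho_{\sigma(a)-1})\le c(a). \tag{3}$$

Let $P$ be a path in the distribution of source $j$. Let $P_s$ be its initial part, up to and including the first arc whose head is outside $B(j,3\rho_s)$. There are two cases.

**Express.** Some arc of $P_s$ has reach greater than $s$. The first such arc is the *express arc* of $P$ at scale $s$. Its tail lies in $B(j,3\rho_s)$.

**Local.** All arcs of $P_s$ are short at scale $s$. This forces $0<s<L$. Let $a'$ be the first arc whose head is outside $B(j,\rho_s)$, and let $i(P,s)$ be its type. The *crossing* of $P$ is the subpath from the tail of $a'$ to the tail of the last arc of $P_s$.

The crossing lies in $B(j,3\rho_s)$. It starts within distance $\rho_s$ of $j$ and ends farther than $2\rho_s$ from $j$. So its endpoints are more than $\rho_s$ apart. Its links are short at scale $s$, and their types increase weakly from $i(P,s)$.

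### 5.2 Routing allowances

For each source $j$ we define allowances $\lambda(j,s)$ by downward induction, starting from $\lambda(j,L+1)=0$. Put

$$\mathrm{score}(P,s)=\begin{cases} r(a)+\lambda(j,\sigma(a)) & \text{if $P$ has express arc $a$ at scale $s$},\\ h_{i(P,s)}(\rho_s)+\lambda(j,s+1)&\text{if $P$ is local at scale $s$}.\end{cases}$$

Let $\lambda(j,s)$ be the larger of $\lambda(j,s+1)$ and a median of $\mathrm{score}(P,s)$.

With probability at least $1/2$, the score is at most $\lambda(j,s)$. If $\lambda(j,s)>\lambda(j,s+1)$, then with probability at least $1/2$ the score is at least $\lambda(j,s)$.

### 5.3 Selecting the cells

Consider the pairs $(j,s)$ with $s\le L$ in increasing order of scale. Within one scale, take them in nondecreasing order of allowance. Select $(j,s)$ unless some previously selected $(j',s')$ satisfies

$$d(j,j')\le8\rho_s\qquad\text{and}\qquad\lambda(j',s')\le\lambda(j,s).$$

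In that case $(j',s')$ is the *proxy* of $(j,s)$. A selected pair is its own proxy.

The *cell* of a selected pair $(j,s)$ is the union of $B(j,3\rho_s)$ with all cells of smaller scale that meet this ball. Cells of different pairs are regarded as distinct even if they are equal as sets. For the cell $A$ of $(j,s)$ we write $\rho_A=\rho_s$ and $\lambda(A)=\lambda(j,s)$. We write $D\prec A$ if $D$ meets $A$ and has smaller scale.

**Lemma 5.1** *The cell of $(j,s)$ lies in $B(j,4\rho_s)$. Distinct cells of the same scale are disjoint. If $D\prec A$, then $D\subseteq A$ and $\lambda(A)<\lambda(D)$.*

**Proof.** We use induction on the scale. Cells of scale less than $s$ have diameter at most $8\rho_{s-1}=\rho_s$, which gives the first claim. Selected sources of scale $s$ are more than $8\rho_s$ apart, which gives the second.

Let $A$ be the cell of $(j,s)$ and let $D\prec A$. If $D$ meets $B(j,3\rho_s)$, then $D\subseteq A$ by definition. Otherwise $D$ meets a cell $D'$ of scale less than $s$ that meets this ball. By induction $D$ and $D'$ are nested, and $D$ cannot contain $D'$. So $D\subseteq D'\subseteq A$.

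In particular, the source of $D$ is within distance $4\rho_s$ of $j$. Since $(j,s)$ was selected, $\lambda(A)<\lambda(D)$. ■

Thus the cells containing any one vertex form a chain under $\prec$.

Let $A$ be the cell of $(j,s)$. Call a path of $j$ *good* for $A$ if its score at scale $s$ is at most $\lambda(A)$.

We call $A$ an *express cell* if the good paths that are express at scale $s$ have probability at least $1/4$. Let $E_A$ be the set of their express arcs. All these arcs have tails in $A$, and

$$\sum_{a\in E_A}z_a\ge\frac14,\qquad r(a)+\lambda(j,\sigma(a))\le\lambda(A)\quad\text{for } a\in E_A. \tag{4}$$

Otherwise $A$ is a *local cell*, and the good paths that are local at scale $s$ have probability at least $1/4$. Let $i_A$ be the least value of $i(P,s)$ among them, and put $\pi_A=g_{i_A}(\rho_A)$. Then

$$h_{i_A}(\rho_A)+\lambda(j,s+1)\le\lambda(A). \tag{5}$$

### 5.4 Budgets and stations

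We process the cells in increasing order of scale. Each cell receives a nonempty set of *stations* inside it, and some cells receive a *budget*.

#### 5.4.1 Express cells

The budget of an express cell $A$ is

$$y_A=\min_{a\in E_A}\Big(c(a)-\sum_{D\prec A:\ a\in E_D}y_D\Big),$$

where the sum is over express cells. Let $a_A$ attain the minimum. Its tail is the only station of $A$.

#### 5.4.2 Local cells

Each local cell will be either *marked* or *sponsored*. A marked cell $D$ has budget $\pi_D$ and discount factors

$$\theta_D(i)=\frac{g_i(\rho_D)}{\pi_D+g_i(\rho_D)},\qquad \theta_D(i,u)=\frac{g_i(\rho_D)+b_i(u)}{\pi_D+g_i(\rho_D)+b_i(u)}.$$

Both are nondecreasing in $i$, and $0<\theta_D(i)\le\theta_D(i,u)<1$.

Let $A$ be a local cell and let $a=(u,v,i)$ be a link with $u\in A$. Define

$$\mathrm{line}_A(a)=g_i(d(u,v))\prod_{D\ni u,v}\theta_D(i),\qquad \mathrm{hub}_A(u,i)=b_i(u)\prod_{D\ni u}\theta_D(i,u),$$

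where both products range over marked cells $D\prec A$. The *discounted price* of $a$ is

$$w_A(a)=\mathrm{line}_A(a)+\mathrm{hub}_A(u,i).$$

It is positive and nondecreasing in the type $i$.

Let $N(A,i)$ be the graph of links $(u,v,i)$ with $u,v\in A$ and $b_i(u)\le2g_i(\rho_A)$. The cell $A$ is *sponsored* if, for some $i\ge i_A$ and some $u\ne v$, a $w_A$-shortest path $\gamma$ from $u$ to $v$ in $N(A,i)$ satisfies

$$g_i(d(u,v))\ \ge\ 2w_A(\gamma)+\pi_A/8. \tag{6}$$

In that case we fix one such path $\gamma_A$, and the tails of its links are the stations of $A$. A sponsored cell has no budget. Subadditivity gives $c(\gamma_A)\ge g_i(d(u,v))$, so

$$w_A(\gamma_A)\le c(\gamma_A)/2,\qquad \pi_A\le8\,c(\gamma_A). \tag{7}$$

If $A$ is not sponsored, we mark it. Its only station is the first vertex $u_A$ of the crossing of a good local path with $i(P,s)=i_A$. Note that $b_{i_A}(u_A)\le\pi_A$.

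### 5.5 Building the solution

Process the cells in decreasing order of scale. *Open* a cell if it contains no station of a previously opened cell.

**Lemma 5.2** *For each cell $D$ there is exactly one open cell $A\succeq D$ with a station in $D$.*

**Proof.** The opening rule and Lemma 5.1 give existence. Suppose that $D\preceq A\prec A'$, and that $A$ and $A'$ are both open with stations in $D$. Then $A'$ has a station in $A$, so $A$ would not have been opened. ■

Call this cell the *host* of $D$, and fix one of its stations in $D$ as the *gate* of $D$. The host and gate of a pair $(j,s)$ are those of the cell of its proxy. By Lemma 5.1 and the choice of proxies,

$$d\big(j,\mathrm{gate}(j,s)\big)\le12\rho_s,\qquad\lambda\big(\mathrm{host}(j,s)\big)\le\lambda(j,s). \tag{8}$$

Since $8\rho_0<d_{\min}$, every pair $(j,0)$ is selected and has cell $\{j\}$. So $\mathrm{gate}(j,0)=j$.

We now install arcs for each open cell $A$, belonging to the pair $(j,s)$. A link from a vertex to itself is omitted.

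- **Express cell.** If $a_A$ is an outlet, install it. Otherwise put $\mathrm{next}(A)=(j,\sigma(a_A))$. Install a link with the tail and type of $a_A$, ending at the gate of $\mathrm{next}(A)$.
- **Marked cell.** Put $\mathrm{next}(A)=(j,s+1)$. Install a link of type $i_A$ from $u_A$ to the gate of $\mathrm{next}(A)$.
- **Sponsored cell.** Put $\mathrm{next}(A)=(j,s+1)$, and let $i$ be the type of $\gamma_A$. Let $m$ be the largest type in $[i_A,i]$ with $g_m(\rho_A)\le8c(\gamma_A)$; it exists by (7). Change all links of $\gamma_A$ to type $m$ and scan them in order, adding up their prices. Whenever the total reaches $g_m(\rho_A)$, and also at the last link, redirect the current link to the gate of $\mathrm{next}(A)$ and reset the total to zero. Install the resulting links.

We output a tree of minimum-rate paths from the sources to $t$ within the installed arcs.

There are polynomially many scales, types, paths and cells. Test (6) is an all-pairs shortest-path computation. Hence the algorithm runs in polynomial time.

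## 6 Analysis

### 6.1 Building cost

We first bound the total budget. We then show that each open cell is paid for by budgets that no other open cell uses.

**Lemma 6.1** *The budgets of express cells are non-negative and sum to at most $4Z$.*

**Proof.** The cells $D$ with $a\in E_D$ all contain the tail of $a$, so they form a chain. Induction on the scale shows that all budgets are non-negative and that $\sum_{D:\,a\in E_D}y_D\le c(a)$ for every arc $a$. By (4),

$$\frac14\sum_Dy_D\le\sum_Dy_D\sum_{a\in E_D}z_a\le Z. \qquad ■$$

For a marked cell $D$ and a link $a=(u,v,i)$ with $u\in D$, define the *subsidy*

$$\beta_D(a)=[v\in D]\,\big(1-\theta_D(i)\big)\,\mathrm{line}_D(a)+\big(1-\theta_D(i,u)\big)\,\mathrm{hub}_D(u,i).$$

Put $\beta_D(a)=0$ for all other arcs. The subsidy is the amount by which $D$ lowers the discounted price. Telescoping along the chain of marked cells that contain $u$ gives

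$$\sum_D\beta_D(a)\le c(a),\qquad c(a)=w_A(a)+\sum_{D\prec A}\beta_D(a)\quad\text{for local } A\ni u. \tag{9}$$

**Lemma 6.2** *The budgets of marked cells sum to at most $160Z$.*

**Proof.** Fix a marked cell $A$, and write $\rho=\rho_A$ and $\pi=\pi_A$. Let $Q$ be the crossing of a good local path. We claim that $\beta_A(Q)\ge\pi/40$.

Say that a link of $Q$ of type $i$ has *class* $q$ if $2^q\pi\le g_i(\rho)<2^{q+1}\pi$. All types on $Q$ are at least $i_A$, so $q\ge0$. By path monotonicity, the links of each class form a subpath $Q_q$. For each nonempty class, let $i_q$ be the first type on $Q_q$ and let $\ell_q$ be the distance between its endpoints. Then $\sum_q\ell_q\ge\rho$.

A link $(u,v,i)$ of $Q_q$ is short, so $b_i(u)\le g_i(\rho)$. Hence

$$1-\theta_A(i)\ \ge\ 1-\theta_A(i,u)\ \ge\ \frac1{1+2^{q+2}}\ \ge\ \frac{2^{-q}}5 .$$

Both ends of the link are in $A$. It follows that $\beta_A(Q_q)\ge2^{-q}w_A(Q_q)/5$.

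Now lower all types on $Q_q$ to $i_q$. This does not increase $w_A$. The resulting walk lies in $N(A,i_q)$, because

$$b_{i_q}(u)\le b_i(u)\le g_i(\rho)\le2g_{i_q}(\rho).$$

Since $A$ is not sponsored, (6) and (1) give

$$w_A(Q_q)\ \ge\ \frac12\Big(g_{i_q}(\ell_q)-\frac\pi8\Big)\ \ge\ \frac12\Big(2^q\pi\min\Big\{1,\frac{\ell_q}{2\rho}\Big\}-\frac\pi8\Big).$$

This also holds, trivially, when $\ell_q=0$. Summing over the classes proves the claim:

$$\beta_A(Q)\ \ge\ \frac\pi{10}\Big(\sum_q\min\Big\{1,\frac{\ell_q}{2\rho}\Big\}-\frac18\sum_{q\ge0}2^{-q}\Big)\ \ge\ \frac{\pi}{10}\Big(\frac12-\frac14\Big)=\frac\pi{40}.$$

Good local paths have probability at least $1/4$. By Lemma 4.1, we get $\sum_az_a\beta_A(a)\ge\pi_A/160$. Sum this over the marked cells and apply (9). ■

An arbitrary path could collect a large subsidy from one cell by wandering inside it. The next lemma shows that a discounted shortest path cannot.

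**Lemma 6.3** *If $A$ is sponsored and $D\prec A$ is marked, then $\beta_D(\gamma_A)\le10\pi_D$. The subsidy is zero unless $D$ contains a station of $A$.*

**Proof.** The second claim holds because $D$ only subsidizes links with tails in $D$.

Let $i$ be the type of $\gamma_A$, and let $p$ and $p'$ be its first and last vertices in $D$. The hub subsidy at any one vertex $u$ is at most $(1-\theta_D(i,u))\,b_i(u)\le\pi_D$. So the hubs at $p$ and $p'$ receive at most $2\pi_D$ together. If $p=p'$, nothing else is subsidized.

Otherwise let $\gamma'$ be the subpath from $p$ to $p'$. The remaining subsidy goes to the links of $\gamma'$ with both ends in $D$, and to the interior vertices of $\gamma'$ in $D$. Let $M$ be the sum of $\mathrm{line}_D$ over these links and of $\mathrm{hub}_D$ over these vertices. Let $\Theta>0$ be the product of $\theta_{D'}(i)$ over the marked cells $D'$ with $D\preceq D'\prec A$.

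Each of these cells $D'$ contains $D$, and $\theta_{D'}(i,u)\ge\theta_{D'}(i)$. Therefore

$$w_A(\gamma')\ \ge\ \mathrm{hub}_A(p,i)+\Theta M .$$

The direct link $(p,p',i)$ belongs to $N(A,i)$ and has length at most $8\rho_D$. Its discounted price is thus at most

$$\mathrm{hub}_A(p,i)+8\,\Theta\,g_i(\rho_D).$$

Since $\gamma_A$ is a shortest path, $M\le8g_i(\rho_D)$. The remaining subsidy is at most $(1-\theta_D(i))M\le8\pi_D$. ■

The next lemma bounds the price of the installed arcs. It also records the rate bound needed in Section 6.2.

**Lemma 6.4** *Let $A$ be an open cell.*

*(a) The arcs installed for $A$ have price at most $100\,c(a_A)$, $101\,\pi_A$ or $919\,c(\gamma_A)$, according as $A$ is express, marked or sponsored.*

*(b) If $A$ installs an outlet, its rate is at most $\lambda(A)$. Otherwise $\lambda(\mathrm{next}(A))<\lambda(A)$, and each station of $A$ has a path of installed arcs to the gate of $\mathrm{next}(A)$ with rate at most $103\big(\lambda(A)-\lambda(\mathrm{next}(A))\big)$.*

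**Proof.** Let $A$ belong to $(j,s)$. The claims for outlets follow from (4). In the other cases, the strict inequality follows from (4) and (5), because links have positive rates.

*Express cell.* Let $\sigma=\sigma(a_A)>s$. By (8), the installed link has length at most $3\rho_s+12\rho_\sigma\le99\rho_{\sigma-1}$. By (1) and (3), its price is at most $100\,c(a_A)$, including the hub cost. Its type is that of $a_A$, so its rate is at most $100\,r(a_A)$. Now apply (4).

*Marked cell.* Every vertex of a local cell is within distance $4\rho_s+12\rho_{s+1}=100\rho_s$ of the next gate. So the installed link has price at most $101\pi_A$ and rate at most $101h_{i_A}(\rho_A)$. Now apply (5).

*Sponsored cell.* Let $i$ and $m$ be as in Section 5.5, and put $G=g_m(\rho_A)\le8c(\gamma_A)$. We first check that $b_m(u)\le2G$ at every station $u$. If $m=i$, this follows from the definition of $N(A,i)$. If $m<i$, then by (2) and the maximality of $m$,

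$$G\ge g_{m+1}(\rho_A)/2>4c(\gamma_A)\ge b_i(u)\ge b_m(u).$$

So each redirected link has price at most $102G$. There are at most $c(\gamma_A)/G+1$ such links. The total price is therefore at most $103\,c(\gamma_A)+102G\le919\,c(\gamma_A)$.

From any station, the route follows links of total price less than $G$ and then one redirected link. Its rate is at most $103G/U_m=103h_m(\rho_A)\le103h_{i_A}(\rho_A)$. Now apply (5). ■

**Lemma 6.5** *The installed arcs have total price at most $3\cdot10^6Z$.*

**Proof.** For an open cell $A$, let $Y(A)$ and $\Pi(A)$ be the total budgets of the express cells and the marked cells, respectively, whose host is $A$. By Lemma 5.2, a cell $D\preceq A$ has host $A$ whenever it contains a station of $A$.

If $A$ is express, then $c(a_A)$ is the sum of $y_D$ over the express cells $D\preceq A$ with $a_A\in E_D$. These cells contain the station of $A$, so $c(a_A)\le Y(A)$.

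If $A$ is marked, then $\pi_A\le\Pi(A)$.

If $A$ is sponsored, then (9), (7) and Lemma 6.3 give $c(\gamma_A)\le c(\gamma_A)/2+10\,\Pi(A)$. So $c(\gamma_A)\le20\,\Pi(A)$.

Every cell has exactly one host. By Lemmas 6.1, 6.2 and 6.4(a), the total price is at most

$$100\cdot4Z+919\cdot20\cdot160Z\le3\cdot10^6Z. \qquad ■$$

### 6.2 Routing cost

The allowances are defined by nested medians, one for each scale. We show that the losses from these medians do not multiply.

**Lemma 6.6** *For every source $j$, we have $\lambda(j,0)\le8R_j$.*

**Proof.** Put $\eta_s=\lambda(j,s)-\lambda(j,s+1)\ge0$. For a path $P$ of $j$, let $I(P)$ be the set of scales $s$ with $\mathrm{score}(P,s)\ge\lambda(j,s)$. A scale with $\eta_s>0$ belongs to $I(P)$ with probability at least $1/2$. Hence

$$\lambda(j,0)=\sum_s\eta_s\le2\,\mathbf E\sum_{s\in I(P)}\eta_s .$$

By Lemma 4.1, it suffices to show that $\sum_{s\in I(P)}\eta_s\le4r(P)$ for every $P$.

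*Express scales.* Fix an arc $a$ of $P$, and consider the scales of $I(P)$ at which $a$ is the express arc. They are all less than $\sigma(a)$. If $s_0$ is the least of them, their values $\eta_s$ sum to at most $\lambda(j,s_0)-\lambda(j,\sigma(a))\le r(a)$. So the express scales contribute at most $r(P)$.

*Local scales.* If $s\in I(P)$ is local and $i=i(P,s)$, then $\eta_s\le h_i(\rho_s)$.

As we follow $P$, record the greatest distance from $j$ reached so far. Each link that raises this record sweeps an interval no longer than the link itself. Spread the rate of the link uniformly over that interval. Different links sweep disjoint intervals.

The interval $(\rho_{s-1},\rho_s]$ is swept by links that come no later than the first link leaving $B(j,\rho_s)$. Such a link has type at most $i$ and length $\ell\le\rho_s$. By (2) and (1), its rate is at least

$$h_i(\ell)\ge\frac{\ell}{2\rho_s}\,h_i(\rho_s).$$

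The interval has length $7\rho_s/8$, so it receives at least $\frac7{16}h_i(\rho_s)$. These intervals are disjoint for different $s$. Hence the local scales contribute at most $\frac{16}7r(P)$, and the total is at most $4r(P)$. ■

**Lemma 6.7** *The installed arcs contain a path from each source $j$ to $t$ of rate at most $824R_j$.*

**Proof.** The source $j$ is a station of $A_0=\mathrm{host}(j,0)$. Suppose we are at a station of an open cell $A_p$ that does not install an outlet. Use Lemma 6.4(b) to travel to the gate of $\mathrm{next}(A_p)$, and let $A_{p+1}$ be the host of this pair. By (8),

$$\lambda(A_{p+1})\le\lambda(\mathrm{next}(A_p))<\lambda(A_p).$$

The rate of this step is therefore at most $103\big(\lambda(A_p)-\lambda(A_{p+1})\big)$.

The allowances decrease strictly, so we eventually reach a cell that installs an outlet. The rate of that outlet is at most the allowance of its cell. The sum telescopes, and the total rate is at most

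$$103\,\lambda(A_0)\le103\,\lambda(j,0)\le824R_j. \qquad ■$$

Lemmas 6.5 and 6.7 prove Theorem 4.3.

## 7 Conclusion

The constant integrality gap of the deep-discount formulation does not depend on costs being proportional to length. It holds in every metric, for every tariff with economies of scale and distance, and with site-dependent subadditive hub and delivery costs.

### 7.1 Open questions

We have not tried to optimize the constants, and the exact gap remains unknown.

In our model the tariffs of two vertices differ only by an additive hub cost. We do not know whether a constant ratio is possible when every vertex $u$ has an unrelated tariff $C_u(\ell,x)$. Lemma 6.3 uses the fact that the line price of a link of a given type does not depend on where it starts.

We also do not know whether the gap stays constant without the monotonicity constraints, which Lemmas 6.2 and 6.6 both use.

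## A Trees with deadlines

We are given a finite metric with a root, and terminals $j$, distinct from the root, with deadlines $\Delta_j>0$. A link $e=(u,v)$ has cost and delay

$$\alpha_e=\alpha(d(u,v))+\alpha_u,\qquad\tau_e=\tau(d(u,v))+\tau_u .$$

Here $\alpha$ and $\tau$ are regular functions, $\alpha$ is positive away from zero, and $\alpha_u,\tau_u\ge0$. A tree directed towards the root is *feasible* if each terminal $j$ has a path to the root of delay at most $\Delta_j$.

**Theorem A.1** *Suppose that a feasible tree exists, and let $K$ be the least cost of one. In deterministic polynomial time we can find a tree of cost $O(K)$ in which every terminal $j$ has delay $O(\Delta_j)$.*

**Proof.** For $x>0$, put $C(\ell,x)=\alpha(\ell)+x\tau(\ell)$ and $b_u(x)=\alpha_u+x\tau_u$. Make the terminals the sources, and give the root the only outlet, at zero cost. A link $e$ of type $i$ then has price $\alpha_e+U_i\tau_e$ and rate $\alpha_e/U_i+\tau_e$. Choose doubling capacities from $U_0=\min_e\alpha_e/\max_j\Delta_j$ up to at least $|V|\max_e\alpha_e/\min_j\Delta_j$.

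We claim that the relaxation has a solution with $Z\le3K$ and $R_j\le2\Delta_j$ for all $j$. Let $T$ be an optimal tree, and let $T_j$ be the path of terminal $j$ in it. Every link of $T$ lies on some $T_j$. For weights $\mu\ge0$ on the terminals, put $x_e=\sum_{j:\,e\in T_j}\mu_j$.

As in proportional fairness [16], choose $\mu$ to maximize

$$\sum_{e\in T}\alpha_e\ln x_e-\sum_j\mu_j\Delta_j .$$

This function tends to $-\infty$ as $\|\mu\|\to\infty$ or as any $x_e\to0$. So a maximum exists, and at it all $x_e$ are positive. Differentiating in $\mu_j$, and then along the ray through $\mu$, gives

$$\sum_{e\in T_j}\frac{\alpha_e}{x_e}\le\Delta_j\quad\text{for all }j,\qquad\sum_j\mu_j\Delta_j=K .$$

These relations place every $x_e$ within the range of capacities. Give $e$ the type with $x_e\le U_i<2x_e$, and give the outlet the top type. The routes are monotone, and each has rate at most $2\Delta_j$. The total price is at most

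$$K+2\sum_{e\in T}x_e\tau_e\ \le\ K+2\sum_j\mu_j\Delta_j\ =\ 3K .$$

This proves the claim.

Now minimize $Z$ over the relaxation with the additional constraints $R_j\le2\Delta_j$, and apply Theorem 4.3. The price of a link bounds its cost, and its rate bounds its delay. ■
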